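# Preserving distances to affine subspaces: the dimension needed for the regular simplex

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $n\ge 2k\ge4$, $\varepsilon\ge1/k$ and $L=\ln(n/k)$. Suppose that the $n$ vertices of a regular simplex are mapped into $\ell_2^m$ so that the distance from each vertex to the affine hull of any $k$ or fewer others is distorted by at most $1+\varepsilon$. We prove that
$$m\ge c\min\{n,\ k+kL/\ln(1+\varepsilon L)\}.$$
If $n\le k^\alpha$, this is attained up to a factor depending only on $\alpha$. Thus for $n=k^2$ and fixed $\varepsilon$ the least dimension is of order $k\ln n/\ln\ln n$. We also show that, for $4k\le n\le k^\alpha$, recovering all $k$-sparse vectors with $\ell_\infty$ error at most a constant times the $\ell_2$ noise, from a matrix with unit columns, takes on the order of $kL/\ln(2+L)$ measurements.

**1. Introduction.** The Johnson–Lindenstrauss lemma [10] (see [9] for its sharp form) concerns distances between points. In 2002 Magen [14] extended it to distances between points and affine subspaces.

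Write $d_{\rm aff}(x,Y)$ for the distance from $x$ to the affine hull of $Y$. A map $F$ from a subset $T$ of Euclidean space into $\ell_2^m$ has *$k$-affine distortion at most $D$* if, after rescaling,
$$d_{\rm aff}(x,Y)\le d_{\rm aff}(F(x),F(Y))\le D\,d_{\rm aff}(x,Y)$$
for all $x\in T$ and $Y\subset T$ with $1\le|Y|\le k$. Throughout, $L=\ln(n/k)$, and $c,C$ are positive absolute constants. Dmitriyuk and Gordon [5] strengthened Magen's theorem as follows.

THEOREM 1.1. *Let $n\ge4k$. Every $n$-point Euclidean set embeds into $\ell_2^m$ with $k$-affine distortion at most $1+\varepsilon$, where $m=O(\varepsilon^{-2}kL)$ if $\varepsilon<1$, and $m=O(k+kL/\ln(1+\varepsilon))$ if $\varepsilon\ge1$.*

The maps behind this theorem do more than is required: they have small distortion on the whole affine hull of any $k+1$ points. We ask how many dimensions the regular simplex needs if only the distances $d_{\rm aff}(x,Y)$ are to be preserved.

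The question has a linear form. Call unit vectors $a_1,\dots,a_n$ *$(k,D)$-separated* if each is at distance at least $1/D$ from the linear span of any $k$ others. Allowing norms smaller than one would change nothing, since normalizing only increases these distances. Let $M(n,k,\varepsilon)$ be the least $m$ for which $\ell_2^m$ contains $n$ vectors that are $(k,1+\varepsilon)$-separated.

The packing argument for Euclidean superimposed codes [6, 8] gives $m\ge ckL/\ln(2Dk)$ for any $(k,D)$-separated system in $\ell_2^m$. The order $k\ln n/\ln k$ is the right one when only bounded integer combinations have to be separated [3], and the same loss of $\ln k$ occurs in the lower bound of [16] for $\ell_\infty/\ell_1$ recovery. For $n=k^2$ and fixed $D$, packing and Theorem 1.1 leave the whole range between $k$ and $k\ln k$. Our main result closes this gap. Put
$$\Phi(n,k,\varepsilon)=\min\Big\{n,\ k+\frac{kL}{\ln(1+\varepsilon L)}\Big\}.$$

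THEOREM 1.2. *Let $n\ge2k\ge2$ and $\varepsilon>0$.*

(i) *$M(n,k,\varepsilon)\ge c\,\Phi(n,k,\varepsilon)$.*

(ii) *If $n\le k^\alpha$, then $M(n,k,\varepsilon)\le C_\alpha\Phi(n,k,\varepsilon)$, where $C_\alpha$ depends only on $\alpha$.*

(iii) *Fix $\varepsilon$, and let $k\to\infty$ and $n/k\to\infty$. Then $M(n,k,\varepsilon)\ge(1-o(1))kL/\ln L$. If moreover $\ln n\le\alpha(\ln k)^b$ for fixed $\alpha$ and $1\le b<2$, then*
$$M(n,k,\varepsilon)\le\Big(\frac{2b}{2-b}+o(1)\Big)\frac{kL}{\ln L}.$$

For $n\le k^\alpha$ the two bounds in (iii) differ by a factor of $2+o(1)$.

THEOREM 1.3. *Let $n\ge2k\ge4$ and $\varepsilon\ge1/k$. Every map from $\{e_1,\dots,e_n\}$ into $\ell_2^m$ with $k$-affine distortion at most $1+\varepsilon$ has $m\ge c\,\Phi(n,k,\varepsilon)$. If $n\le k^\alpha$, there is such a map with $m\le C_\alpha\Phi(n,k,\varepsilon)$.*

REMARK 1.4. The proof of Theorem 1.2(iii) in [5], on which Remark 1.4 of that paper rests, would give $m\ge c(k+kL/\ln D)$ for every $(k,D)$-separated system with $D\ge2$. It uses a lower bound of order $r^{m-k}$ for the measure of an $r$-ball in the Grassmann manifold, whose dimension is $k(m-k)$. By Theorem 1.2(ii), the conclusion fails for $D=2$ and $n=k^2$. By Theorem 1.2(i), it holds for all $n$ when $D\ge L^\delta$, with $c$ depending on $\delta>0$. The claimed bound does hold for the cross-polytope with its centre (Remark 3.3). Hence the simplex is not an extremal set for Theorem 1.1.

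For fixed $\varepsilon$ and $\ln n\ge(\ln k)^2$, a factor $\ln L$ remains between our lower bound and Theorem 1.1. We do not determine $M$ in that range.

We give two consequences. The first is geometric, and is proved in Section 2.

COROLLARY 1.5. *Among any $n\ge2k$ unit vectors in $\ell_2^m$, one lies within distance $C\sqrt{m/k}\,(k/n)^{ck/m}$ of the span of $k$ others.*

The second concerns compressed sensing. Let $\|x\|_0$ be the number of nonzero coordinates of $x$, and call $x$ *$k$-sparse* if $\|x\|_0\le k$. With unit columns, recovery with $\ell_2$ error proportional to the noise takes on the order of $kL$ measurements (see [7] and the packing argument in Remark 3.3). For the $\ell_\infty$ error, fewer suffice.

COROLLARY 1.6. *Let $K\ge4$ and $4k\le n\le k^\alpha$. Let $m$ be least such that there are an $m\times n$ matrix $A$ with unit columns and a map $\Delta:\mathbb R^m\to\mathbb R^n$ with*
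$$\|\Delta(Ax+e)-x\|_\infty\le K\|e\|_2$$
*for all $k$-sparse $x$ and all $e$. Then, up to factors depending only on $\alpha$, $m$ equals $k+kL/\ln(1+KL)$.*

*Proof.* The columns are $(2k-1,D)$-separated exactly when $\|z\|_\infty\le D\|Az\|_2$ for all $2k$-sparse $z$. Given $\Delta$, write $z=x'-x$ with $x,x'$ both $k$-sparse, and take $e=Az$. Since $\Delta(Ax')=x'$, we get this inequality with $D=K$. Conversely, if it holds with $D=K/2$, let $\Delta(y)$ minimize $\|y-Ax\|_2$ over $k$-sparse $x$. Now apply Theorem 1.2. ∎

The main step in the lower bound is to construct nonlinear coordinate functionals which change by only $O(1/k)$ when an arbitrary multiple of another vector of the system is added. Their worst-case error is of the size of the noise. On a random sparse combination, however, they fluctuate about $\sqrt k$ times less. This replaces the $\ln k$ of the packing bound by $\ln L$.

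**2. The lower bound.** From now on $\|\cdot\|$ is the Euclidean norm and $A$ is the matrix with columns $a_j$. Let $Q_i$ be the orthogonal projection onto $a_i^\perp$, and for $D>1$ put $\eta=\sqrt{D^2-1}$. The squared distance from $a_i$ to the line through $v\ne0$ is $\|Q_iv\|^2/(\langle a_i,v\rangle^2+\|Q_iv\|^2)$. Hence the system is $(k,D)$-separated if and only if
$$|\langle a_i,Ax\rangle|\le\eta\|Q_iAx\|\quad\text{whenever } x_i=0 \text{ and } \|x\|_0\le k. \tag{1}$$
Any $k+1$ vectors of such a system are linearly independent, so $m>k$.

Call a random variable $g$ *$v$-subgaussian* if $\mathbb Ee^{\lambda(g-\mathbb Eg)}\le e^{\lambda^2v/2}$ for all real $\lambda$. Then $\Pr(|g-\mathbb Eg|\ge t)\le2e^{-t^2/(2v)}$. We use two classical concentration results.

THEOREM 2.1. (a) [15] *A function of $s$ independent random variables, which changes by at most $2\kappa$ when one variable is changed, is $s\kappa^2$-subgaussian.*

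(b) [12] *A $1$-Lipschitz function of a uniform random point of the unit ball $B_2^m$ is $(1/m)$-subgaussian.*

Part (b) follows from the corresponding inequality on the sphere $S^{m+1}$, whose uniform measure projects onto that of $B_2^m$.

LEMMA 2.2. *Let $a_1,\dots,a_n\in\ell_2^m$ be $(k,D)$-separated, and let $s,h$ be positive integers with $2s+h\le k$. For each $i$ there is a $D$-Lipschitz function $f_i:\ell_2^m\to\mathbb R$ such that:*

(a) *$f_i(y+ta_i)=f_i(y)+t$ for all $y$ and $t$;*

(b) *if $y=Ax+r$ with $\|x\|_0<s$ and $\|r\|\le1/\eta$, then $|f_i(y+ta_j)-f_i(y)|\le2/h$ for all $j\ne i$ and $t\in\mathbb R$.*

*Proof.* We add a sparsity penalty to the usual formula for a Lipschitz extension. Put $\psi(y)=\langle a_i,y\rangle+\eta\|Q_iy\|$ and
$$f_i(y)=\inf\Big\{\psi(y-Az)+\frac2h\|z\|_0\ :\ z_i=0,\ \|z\|_0\le s+h\Big\}.$$
By (1), $f_i(0)=0$. Since $\psi$ is $D$-Lipschitz and $\psi(y+ta_i)=\psi(y)+t$, the function $f_i$ is finite, is $D$-Lipschitz and satisfies (a).

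Let $y=Ax+r$ with $\|x\|_0\le s$ and $\|r\|\le1/\eta$. We claim that
$$f_i(y+ta_j)\le f_i(y)+2/h\qquad(j\ne i,\ t\in\mathbb R). \tag{2}$$
By (a) we may assume $x_i=0$. For every admissible $z$ the vector $x-z$ is $k$-sparse, so (1) and the triangle inequality give
$$\psi(y-Az)=\psi(A(x-z)+r)\ge\langle a_i,r\rangle-1.$$
On the other hand, $\psi(y-Ax)=\psi(r)\le\langle a_i,r\rangle+1$. So no $z$ with $\|z\|_0=s+h$ gives a smaller value than $z=x$, and the infimum defining $f_i(y)$ may be restricted to $\|z\|_0<s+h$. For such $z$, the vector $z+te_j$ is admissible and leaves the same residual at $y+ta_j$ as $z$ does at $y$. This proves (2).

If $\|x\|_0<s$, we can also apply (2) to $y+ta_j$ and $-t$, which gives (b). ∎

We now use these functionals to decode a random sparse vector. Combining Fano's inequality with a capacity bound is a familiar device in sparse recovery (see e.g. [17]). The facts about entropy used below can be found in [2].

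THEOREM 2.3. *Under the assumptions of Lemma 2.2, let $R=\lfloor n/s\rfloor\ge2$ and $\xi=(s/m)\ln R$. Then*
$$2\xi\Big(1-\frac1{\ln R}\Big)\le\ln(1+24\xi)+\ln\Big(5+120\Big(1+\frac{4s^2}{h^2}\Big)\eta^2\ln R\Big). \tag{3}$$

*Proof.* Fix $s$ disjoint blocks of $R$ indices each. Choose an index $J_l$ uniformly from the $l$th block, a uniform sign $\theta_l$, and a uniform point $Z$ of $\eta^{-1}B_2^m$, all independently. Put
$$X=\sum_{l=1}^s\theta_le_{J_l},\qquad v=\frac{4s}{h^2}+\frac{D^2}{\eta^2m},\qquad\tau=\sqrt{24v\ln R},\qquad Y=\tau AX+Z.$$

Consider $g_i=f_i(Y)-\tau X_i$. By Lemma 2.2, deleting the $l$th term of $X$ leaves $g_i$ unchanged if $J_l=i$, and changes it by at most $2/h$ otherwise. So changing $(J_l,\theta_l)$ changes $g_i$ by at most $4/h$. By Theorem 2.1(a), conditionally on $Z$ the variable $g_i$ is $(4s/h^2)$-subgaussian. Its conditional mean is a $D$-Lipschitz function of $Z$, and so is $D^2/(\eta^2m)$-subgaussian by Theorem 2.1(b). Therefore $g_i$ is $v$-subgaussian, and
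$$\Pr(|g_i-\mathbb Eg_i|\ge\tau/2)\le2R^{-3}.$$

Outside this event, $X_i$ is the integer nearest to $(f_i(Y)-\mathbb Eg_i)/\tau$. Taking a union bound over the $l$th block, we can recover $(J_l,\theta_l)$ from $Y$ with error probability at most $2R^{-2}$. Fano's inequality gives
$$H(J_l,\theta_l\mid Y)\le\ln2+2R^{-2}\ln(2R)\le\ln2+1.$$
As $H(X)=s\ln(2R)$, the mutual information satisfies
$$I(X;Y)\ge s(\ln R-1). \tag{4}$$

Also, $I(X;Y)$ is the differential entropy of $Y$ minus that of $Z$. The random signs give $\mathbb E\|Y\|^2\le\tau^2s+\eta^{-2}$. Gaussian vectors maximize entropy for a given second moment, and ${\rm Vol}(B_2^m)\ge(2/\sqrt m)^m$. Hence
$$I(X;Y)\le\frac m2\ln\frac{2\pi e(\tau^2s+\eta^{-2})}m-\frac m2\ln\frac4{\eta^2m}\le\frac m2\ln(5+5\eta^2\tau^2s). \tag{5}$$
Since $D^2=1+\eta^2$ and $s\le m$,
$$5\eta^2\tau^2s\le120(1+4s^2/h^2)\eta^2\ln R+120\xi.$$
Combine this with (4) and (5), and use $B+120\xi\le B(1+24\xi)$ for $B\ge5$. ∎

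For very small $\varepsilon$ we need an elementary estimate of Welch type.

LEMMA 2.4. *If $n\ge2k$ and $a_1,\dots,a_n\in\ell_2^m$ are $(k,D)$-separated, then $k/m\le\eta^2+2k/n$.*

*Proof.* We select $k$ of the vectors greedily. Let $b_l$ be the component of $a_l$ orthogonal to the vectors selected so far, and let $S=\sum_l\|b_l\|^2$. The Gram matrix of the $b_l$ has rank at most $m$, so $\sum_{j,l}\langle b_j,b_l\rangle^2\ge S^2/m$. Thus some $b_j\ne0$ satisfies $\sum_l\langle b_j,b_l\rangle^2\ge\|b_j\|^2S/m$. Selecting $a_j$ multiplies $S$ by at most $1-1/m$. After $k$ steps,
$$(n-k)D^{-2}\le S\le ne^{-k/m}.$$
Take logarithms. ∎

*Proof of Theorem 1.2*(i). Let $D=1+\varepsilon$, so that $\eta^2=\varepsilon(2+\varepsilon)$. We first show that
$$m\ln(2+\eta^2L)\ge ckL. \tag{6}$$
If $k\le2$, this follows from the volume bound $n\le(1+2D)^m$, since the $a_j$ are at mutual distances at least $1/D$. If $k\ge3$, take $s=h=\lfloor k/3\rfloor\ge k/5$. Then $R\ge6$ and $L\le\ln R\le4L$, so (3) gives
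$$0.8\,\xi\le\ln(1+24\xi)+\ln(5+2400\eta^2L).$$
Hence $\xi\le C\ln(2+\eta^2L)$, which proves (6).

If $\varepsilon L\ge1$, then $\ln(2+\eta^2L)\le C\ln(1+\varepsilon L)$ because $L\ge\ln2$. The assertion follows from (6) and $m>k$.

If $\varepsilon L<1$, then $\eta^2\le4\varepsilon$ and $\Phi\le\min\{n,k+2k/\varepsilon\}$. Lemma 2.4 gives $m\ge\min\{n/4,k/(8\varepsilon)\}$, which together with $m>k$ suffices. ∎

*Proof of the lower bound in Theorem 1.2*(iii). Take $h=\lceil k/\ln L\rceil$ and $s=\lfloor(k-h)/2\rfloor$. Then $s=(1/2-o(1))k$, $s/h\le\ln L$ and $\ln R=(1+o(1))L$. By (3), $\xi\le(1/2+o(1))\ln L$. Substitute this in $m=s\ln R/\xi$. ∎

*Proof of Corollary 1.5.* Suppose the vectors are $(k,D)$-separated for some $D>1$; otherwise one of the distances is zero. Put $u=kL/m$. By (6) and $m>k$,
$$e^{cu}\le2+\eta^2um/k\le(2+u)D^2m/k.$$
Thus $1/D\le C\sqrt{m/k}\,e^{-cu/4}$. Let $1/D$ increase to the least of the distances. ∎

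**3. Separated systems from polynomials.** We look for vectors with two properties: small inner products, and a lower bound on sparse combinations which is allowed to be weak. For the second property we use random rounding, as in [13]. For $N\ge17$ and $k\le n$ let
$$\mathcal Z=\{z\in\mathbb Z^n:\ \|z\|_0\le k,\ (N-1)k\le\|z\|_1\le(N+1)k\}.$$
Counting supports, signs and absolute values gives
$$|\mathcal Z|\le(en/k)^k(2e(N+2))^k\le e^{kL}N^{2k}. \tag{7}$$

LEMMA 3.1. *Suppose that the columns of a matrix $A$ have norm at most $\beta$, and that $\|Az\|\ge\beta\sqrt k$ for all $z\in\mathcal Z$. Then $\|Ax\|\ge\beta\|x\|_1/(2N\sqrt k)$ for all $k$-sparse $x$.*

*Proof.* Assume $\|x\|_1=Nk$. Round the coordinates of $x$ independently to adjacent integers, preserving their means. The resulting vector $z$ lies in $\mathcal Z$, and $\mathbb E\|A(z-x)\|^2\le\beta^2k/4$. Hence $\|Ax\|\ge\beta\sqrt k/2$. ∎

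The supports in the next construction are graphs of polynomials, as in Kautz–Singleton [11] and DeVore [4]. The entries are random.

PROPOSITION 3.2. *Let $d\ge1$ be an integer, $k\le n$ and $N\ge(1500d)^2$. Let $q$ be a prime with $q^{d+1}\ge n$ and $q^2\ge300dk(1+L/\ln N)$, and put $\mu=d/q$. There are unit vectors $a_1,\dots,a_n\in\mathbb R^{3q^2}$ such that*
$$|\langle a_i,a_j\rangle|\le\mu\quad(i\ne j),\qquad\|Ax\|\ge\frac{\|x\|_1}{2N\sqrt k}\quad(\|x\|_0\le k). \tag{8}$$

*Proof.* Let $\Gamma_1,\dots,\Gamma_n\subset\mathbb F_q^2$ be the graphs of distinct polynomials of degree at most $d$. Each has $q$ points, and any two share at most $d$. Regard $\mathbb R^{3q^2}$ as a sum of copies of $\mathbb R^3$ indexed by $P\in\mathbb F_q^2$. Let the $P$th block of $a_j$ be $q^{-1/2}\zeta_{j,P}$ if $P\in\Gamma_j$, and zero otherwise, where the $\zeta_{j,P}$ are independent and uniform on $S^2$. These are unit vectors, and the first inequality in (8) always holds.

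Fix $z\in\mathcal Z$, and put $t=\|z\|_1$ and $H=\{j:|z_j|>4\mu t\}$. Then $\mu|H|\le1/4$.

Suppose first that $\sum_{j\in H}|z_j|\ge t/2$, and let $w=\sum_{j\in H}{\rm sign}(z_j)a_j$. Then
$$\langle Az,w\rangle\ge t/2-\mu|H|t\ge t/4,\qquad\|w\|^2\le|H|(1+\mu|H|)\le5k/4.$$
So $\|Az\|\ge t/(5\sqrt k)\ge\sqrt k$ for every outcome.

Suppose now that $t'=\sum_{j\notin H}|z_j|\ge t/2$. Let $S_P$ be the sum of $|z_j|$ over those $j\notin H$ with $P\in\Gamma_j$. Then
$$\sum_PS_P=qt',\qquad\sum_PS_P^2\le4q\mu tt'+dt'^2\le9dt'^2.$$
The points with $S_P\ge t'/(2q)$ carry at least half of the first sum. By the Cauchy–Schwarz inequality there are at least $q^2/(36d)$ of them. At most $q^2/(72d)$ points lie on more than $72dk/q$ of the graphs $\Gamma_j$ with $z_j\ne0$. Hence, again by Cauchy–Schwarz, there are $r\ge q^2/(72d)$ points $P$ at which
$$\Big(\frac1q\sum_{j:\,P\in\Gamma_j}z_j^2\Big)^{1/2}\ge\frac{t}{4q\sqrt{72dk}}\ge\sigma:=\frac{N\sqrt k}{35q\sqrt d}.$$

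The first coordinate of $\zeta_{j,P}$ is uniform on $[-1,1]$. By Ball's cube slicing theorem [1], a linear combination of independent such variables with coefficient vector $u$ has density at most $1/(\sqrt2\|u\|)$. So $Az$ has $r$ independent coordinates with densities at most $1/\sigma$, and
$$\Pr(\|Az\|\le\sqrt k)\le\Big(\frac{2\pi ek}{r\sigma^2}\Big)^{r/2}\le\Big(\frac{1500d}N\Big)^r\le N^{-q^2/(144d)}.$$
By (7) and the assumption on $q$, these probabilities sum to less than one over $\mathcal Z$. Apply Lemma 3.1 with $\beta=1$. ∎

*Proof of Theorem 1.2*(ii). An orthonormal basis gives $M\le n$. Put
$$\Psi=k+\frac{kL}{\ln(1+\varepsilon L)},\qquad d=\lceil2\alpha\rceil,\qquad N=(1500d)^2(1+\varepsilon L)^{1/4}.$$
Choose a prime $q$ with $K_\alpha\Psi\le q^2\le4K_\alpha\Psi$, where $K_\alpha$ is large and depends only on $\alpha$. Then Proposition 3.2 applies with $k+1$ in place of $k$.

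Since $\ln(1+u)\le u/\sqrt{1+u}$ for $u\ge0$, we have $\Psi\ge(k/\varepsilon)\sqrt{1+\varepsilon L}$. So for $K_\alpha$ large,
$$4\mu^2N^2(k+1)\le\varepsilon,\qquad\text{and, if }\varepsilon\ge1/k,\qquad\mu\le\tfrac19\min\{1,\varepsilon\}. \tag{9}$$

Let $x$ be $k$-sparse with $x_i=0$. Then $Q_iAx=Ax'$, where $x'$ differs from $x$ only in coordinate $i$. By (8), with $k+1$ in place of $k$, and (9),
$$|\langle a_i,Ax\rangle|\le\mu\|x\|_1\le\mu\|x'\|_1\le\sqrt\varepsilon\,\|Q_iAx\|.$$
By (1), the system is $(k,\sqrt{1+\varepsilon})$-separated. Its dimension is $3q^2\le12K_\alpha\Psi$. ∎

*Proof of the upper bound in Theorem 1.2*(iii). Here we obtain the two properties in orthogonal subspaces. Put $\delta=2/b-1$ and $N=L^{\delta/2}/\ln^2L$.

Choose a prime $q$ with $kL/\ln^2L\le q^2\le4kL/\ln^2L$, and let $d=\lceil2\ln n/\ln k\rceil$. For large $L$ we have $q^d\ge n$. Let $u_1,\dots,u_n\in\mathbb R^{q^2}$ be the normalized indicator vectors of the graphs of distinct polynomials of degree at most $d$. Their mutual inner products lie in $[0,\mu]$, where $\mu=d/q$. The assumption on $n$ gives $d=O(L^{1-1/b})$, so
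$$\mu^2N^2k=O(1/\ln^2L)\to0.$$

Let $G$ be an $m_1\times n$ matrix with independent $\mathcal N(0,1/m_1)$ entries. Each $z\in\mathcal Z$ has $\|z\|\ge(N-1)\sqrt k$. Bounding the Gaussian density by its maximum gives
$$\Pr(\|Gz\|\le2\sqrt k)\le(4/(N-1))^{m_1}.$$
Also, $\Pr(\|Ge_j\|>2)\le e^{-m_1/2}$. By (7), for a suitable $m_1=(1+o(1))kL/\ln N$ there is an outcome to which Lemma 3.1 applies with $\beta=2$.

Put $a_j=(u_j,\frac12\sqrt\varepsilon\,Ge_j)$, so that $\|a_j\|^2\le1+\varepsilon$. If $x$ is $k$-sparse, $x_i=0$ and $t=\|x\|_1$, then
$$\|a_i-Ax\|^2\ge\max\{1-\mu t,0\}^2+\frac{\varepsilon t^2}{4N^2k}\ge\Big(1+\frac{4\mu^2N^2k}\varepsilon\Big)^{-1}=1-o(1).$$
So the normalized vectors are eventually $(k,1+\varepsilon)$-separated. Their dimension is $q^2+m_1=(2/\delta+o(1))kL/\ln L$. ∎

**3.1.** *On the simplex and the cross-polytope.* We return to affine distances. If $Y$ consists of $s$ standard basis vectors other than $e_i$, then $d_{\rm aff}(e_i,Y)^2=1+1/s$.

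*Proof of Theorem 1.3.* Let $F$ have $k$-affine distortion at most $1+\varepsilon$, scaled as in the definition. Fix a set $Y_0$ of $\lceil k/2\rceil$ vertices, and translate so that the affine hull of $F(Y_0)$ is a linear subspace $V$. Project the images of the other vertices onto $V^\perp$.

The projections have norm at most $(1+\varepsilon)\sqrt{1+2/k}\le1+3\varepsilon$. Each is at distance at least one from the span of any $\lfloor k/2\rfloor$ others. By Theorem 1.2(i),
$$m\ge c\,\Phi(n-\lceil k/2\rceil,\lfloor k/2\rfloor,3\varepsilon)\ge c'\,\Phi(n,k,\varepsilon).$$
The last step uses that $u/\ln(1+u)$ is increasing and that $\ln(1+3u)\le3\ln(1+u)$.

For the upper bound, the identity gives $m=n$. Otherwise let $F(e_j)=a_j$, with the vectors from the proof of Theorem 1.2(ii). Let $|Y|=s\le k$ and $e_i\notin Y$, and put $\rho=d_{\rm aff}(a_i,F(Y))$. Comparing $a_i$ with the barycentre of $F(Y)$ gives $\rho^2\le1+1/s+3\mu$.

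If $s\le1/(2\mu)$, consider an affine combination $Ax$ of $F(Y)$, and put $t=\|x\|_1\ge1$. Then
$$\|a_i-Ax\|^2\ge1-2\mu t+(1/s-\mu)t^2\ge1+1/s-3\mu,$$
because the middle expression is increasing for $t\ge1$. If $s>1/(2\mu)$, then separation gives
$$\rho^2\ge\frac1{1+\varepsilon}\ge\frac{1+1/s}{(1+\varepsilon)(1+2\mu)}.$$
In both cases
$$\frac{1-3\mu}{1+\varepsilon}\le\frac{\rho^2}{1+1/s}\le1+3\mu.$$
By (9), $(1+3\mu)/(1-3\mu)\le1+\varepsilon$. So the $k$-affine distortion is at most $1+\varepsilon$. ∎

REMARK 3.3. Let $n\ge2k\ge4$ and $D\ge2$. Every map $F:\{0,\pm e_1,\dots,\pm e_n\}\to\ell_2^m$ with $k$-affine distortion at most $D$ has $m\ge c(k+kL/\ln D)$.

To see this, assume that $F(0)=0$ and that $F$ multiplies the affine distances by factors in $[1/D,1]$. Put $a_j=F(e_j)$. Zero distances are preserved, so $F(-e_j)=\lambda_ja_j$, and
$$|1-1/\lambda_j|=\frac{\|F(-e_j)-F(e_j)\|}{\|F(-e_j)\|}\ge\frac2D.$$
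For a $k$-sparse $x\ne0$, each term $x_ja_j$ of $Ax$ can be written as $x_jF(e_j)$ or as $(x_j/\lambda_j)F(-e_j)$. The largest and smallest possible sums of the coefficients differ by at least $2\|x\|_1/D$. So some choice has sum $w$ with $|w|\ge\|x\|_1/D$. Then $Ax/w$ lies in the affine hull of the images of at most $k$ orthonormal vectors, which gives
$$\|Ax\|\ge\|x\|_1/(D^2\sqrt k).$$
In particular $m\ge k$.

The standard packing argument now applies. For $s=\lfloor k/2\rfloor$ there are at least $(n/4s)^{s/2}$ sets of $s$ indices with pairwise intersections smaller than $s/2$ [7, Lemma 10.12]. On each of them choose signs so that the signed sum of the $a_j$ has norm at most $\sqrt s$. These sums are at mutual distances at least $\sqrt s/(2D^2)$. Hence $(n/4s)^{s/2}\le(1+4D^2)^m$, which together with $m\ge k$ proves the claim.
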